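# How Negative Can Transfer Be? The Exact Worst Case of Hard Parameter Sharing over All Covariate Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Pooling a source data set with a target data set can increase the target risk. We ask how large this increase can be when the model shift is given and the source covariates are arbitrary. For the hard parameter sharing (HPS) estimator with $n\ge p+2$ Gaussian target samples in dimension $p$, we answer the question exactly. The supremum of the expected excess risk over all source designs with $n_1$ rows is

$$\max_{0\le k\le\min(n_1,p)}\ \frac{\sigma^2(p-k)+(n-1)(\omega_1+\dots+\omega_k)}{n-p-1+k},$$

where $\sigma^2$ is the noise variance and $\omega_1\ge\omega_2\ge\cdots$ are the eigenvalues of the second moment of the whitened model shift. Consequently, no covariate shift can cause negative transfer if and only if $\omega_1\le\sigma^2/(n-p-1)$. For isotropic model shifts above this threshold, a single covariate shift can make the transfer effect change sign on the order of $\log p$ times as the source grows. The worst-case formula extends to non-Gaussian targets in the proportional limit. We also determine the largest factor by which HPS with a downsized source can lose to soft transfer. It is asymptotically $1+\sqrt{n/(n-p)}$.

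## 1 Introduction

If the regression vectors of two tasks are close, is it safe to combine their samples without knowing anything about the source covariates? And if it is unsafe, how much can be lost?

Yang, Zhang, Wu, Ré and Su (2025) computed the limiting risk of HPS, that is, least squares on the combined sample. For tasks with a common covariance they found three regimes. A small model shift gives positive transfer at every source sample size, a large one gives negative transfer, and an intermediate one gives a single transition between the two.

Covariate shift complicates this picture. The bias passes through a non-symmetric random matrix, which can amplify the model shift, and the resulting risk depends on the entire source covariance. It is therefore unclear whether any of the three regimes survives a covariate shift that we do not control.

We maximize the risk over the source design. The maximum turns out to have a closed form at every finite sample size. The worst sources are extremely informative about a few directions and uninformative about the others, so that they act as exact linear constraints.

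### 1.1 Problem Setup

Task one is the source and task two is the target. We observe

$$Y^{(i)}=X^{(i)}\beta^{(i)}+\varepsilon^{(i)},\qquad X^{(i)}\in\mathbb R^{n_i\times p},\qquad i=1,2.$$

The HPS estimator minimizes $\|X^{(1)}\beta-Y^{(1)}\|^2+\|X^{(2)}\beta-Y^{(2)}\|^2$. Let $\Sigma\succ0$ be the target covariance. The excess risk of an estimator is $L(\hat\beta)=\|\Sigma^{1/2}(\hat\beta-\beta^{(2)})\|^2$, and $R$ denotes its expectation for HPS. Throughout,

$$n=n_2,\qquad \nu=n-p-1,\qquad r=\min(n_1,p).$$

With Gaussian covariates, ordinary least squares (OLS) on the target alone has expected excess risk $R_0=\sigma^2p/\nu$. Transfer is *positive* if $R<R_0$ and *negative* if $R>R_0$.

The model shift may be fixed or random. We describe it by

$$\delta=\Sigma^{1/2}(\beta^{(1)}-\beta^{(2)}),\qquad \Omega=\mathbb E[\delta\delta^\top],$$

and write $\omega_1\ge\dots\ge\omega_p$ for the eigenvalues of $\Omega$.

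### 1.2 Summary of Results

- **The worst case.** Theorem 3 gives the supremum of $R$ over all source designs. It does the same for every increasing convex function of the bias plus the variance.
- **The positive regime.** Corollary 4 shows that pooling is safe for all source designs exactly when $\omega_1\le\sigma^2/\nu$. Without covariate shift, the known asymptotic condition bounds the *average* of the $\omega_i$ by $\sigma^2/(n-p)$. Arbitrary covariate shift thus replaces the average by the maximum.
- **The other two regimes.** Neither survives. Proposition 6 gives covariate shifts with arbitrarily many transitions as $p$ grows.
- **Non-Gaussian targets.** Theorem 7 proves the worst-case formula in the proportional limit under a moment condition, uniformly over source designs.
- **Soft transfer.** Theorem 9 identifies the sharp minimax constant of HPS with downsizing under isotropic random effects.

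### 1.3 Related Work

The closest work is Yang et al. (2025). When both shifts are present, their Section 5.1 gives an exact limit for an isotropic target with isotropic random effects, and an approximation in general when $n_1\gg p$. Both results require bounded condition numbers.

Later work also evaluates the risk of a specified source. Song et al. (2026) analyze pooled interpolators, treating the two kinds of shift separately. Rezaei et al. (2025) find the best trace-normalized source covariance, and Wu et al. (2026) derive deterministic equivalents for data mixtures. Both assume that there is no model shift. Liu et al. (2026) obtain exact finite-sample transfer conditions when all tasks share one design matrix. Kim et al. (2025) give a pooling criterion whose constants depend on both covariate distributions. Chen, Owen and Shi (2015) instead avoid negative transfer by changing the estimator. We know of no earlier determination of the worst case over source designs.

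For fixed designs, comparisons of restricted and mixed estimators with OLS are classical (Toro-Vizcarrondo and Wallace, 1968; Trenkler and Toutenburg, 1990). Applied conditionally on the design, they guarantee safety for all sources only up to $\omega_1\approx\sigma^2/(\sqrt n+\sqrt p)^2$ when $\Omega$ is isotropic. Section 3.2 explains why our larger threshold cannot be reached in that way.

Our proof uses three known facts:

- A quadratically penalized estimator is a weighted average of restricted least squares estimators (Leamer and Chamberlain, 1976). See Mutný, Dereziński and Krause (2020) for the determinantal formulation.
- Restricted least squares has an explicit risk under Gaussian design (Breiman and Freedman, 1983).
- Wishart eigenvalues are positively associated (Dykstra and Hewett, 1978).

The new step is a correlation inequality showing that the data-dependent weights in the first fact favor the restricted estimators with small risk. Separately, the use of widely separated scales in Proposition 6 is borrowed from constructions of multiple descent (Nakkiran et al., 2021).

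### 1.4 Organization

Section 2 fixes the model and introduces restricted least squares. Section 3 contains the main results. Section 4 treats non-Gaussian targets and several sources, and Section 5 treats soft transfer. Section 6 concludes. The proofs are in Appendices A–D.

## 2 Preliminaries

### 2.1 Data Model and Assumptions

**Assumption 1.** We have $n\ge p+2$ and $X^{(2)}=Z\Sigma^{1/2}$, where $Z$ has i.i.d. standard Gaussian entries. The noise entries are independent, with mean zero and variance $\sigma^2$. The objects $X^{(1)},Z,\varepsilon^{(1)},\varepsilon^{(2)},\delta$ are mutually independent, and $\Omega$ is finite.

A *source design* is any deterministic or random $X^{(1)}$ allowed by this assumption. Its rows need not be independent or have any moments. A *Gaussian source* has i.i.d. $N(0,\Sigma^{(1)})$ rows with $\Sigma^{(1)}\succ0$.

### 2.2 Bias and Variance

Set

$$W=Z^\top Z,\quad A=\Sigma^{-1/2}X^{(1)\top}X^{(1)}\Sigma^{-1/2},\quad G=(A+W)^{-1},\quad J=GA=I-GW.$$

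By the normal equations, the whitened error of HPS is

$$\Delta=\Sigma^{1/2}(\hat\beta-\beta^{(2)})=J\delta+G\big(\Sigma^{-1/2}X^{(1)\top}\varepsilon^{(1)}+Z^\top\varepsilon^{(2)}\big).$$

Given the two designs, its second moment and the corresponding risk are

$$\mathcal M=\sigma^2G+J\Omega J^\top,\qquad \mathcal L=\operatorname{tr}\mathcal M. \tag{1}$$

Thus $\mathcal L$ is the variance plus the bias, and $R=\mathbb E\mathcal L$.

### 2.3 Restricted Least Squares

Fix an orthonormal basis and a set $S\subseteq\{1,\dots,p\}$ of size $k$, with complement $T$ and coordinate projection $P_S$. In whitened coordinates, *restricted least squares* copies the coordinates in $S$ from the source vector and fits the remaining ones on the target data. Its error is described by (1) with $G,J$ replaced by

$$G_S=\begin{pmatrix}0&0\\0&W_{TT}^{-1}\end{pmatrix},\qquad J_S=I-G_SW=\begin{pmatrix}I&0\\-W_{TT}^{-1}W_{TS}&0\end{pmatrix}.$$

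Call the resulting quantities $\mathcal M_S$ and $\mathcal L_S$.

Let $V$ be a standard Wishart matrix of dimension $p-k$ with $n$ degrees of freedom. Let $g_1,\dots,g_k$ be $N(0,I_{p-k})$ vectors, independent of each other and of $V$. Define

$$\Lambda(w_1,\dots,w_k)=\sigma^2\operatorname{tr}V^{-1}+\sum_{i=1}^kw_i\,(1+g_i^\top V^{-1}g_i).$$

**Lemma 2.** *Under Assumption 1, $\mathcal L_S$ has the law of $\Lambda(w_1,\dots,w_k)$, where the $w_i$ are the eigenvalues of $\Omega_{SS}$. Moreover,*

$$\mathbb E\mathcal M_S=P_S\Omega P_S+\frac{\sigma^2+\operatorname{tr}\Omega_{SS}}{\nu+k}(I-P_S). \tag{2}$$

We write $\Lambda_k=\Lambda(\omega_1,\dots,\omega_k)$ and

$$R_k=\mathbb E\Lambda_k=\frac{\sigma^2(p-k)+(n-1)\sum_{i\le k}\omega_i}{\nu+k}=R_0+\frac{n-1}{\nu+k}\sum_{i\le k}\Big(\omega_i-\frac{\sigma^2}{\nu}\Big). \tag{3}$$

## 3 Arbitrary Covariate and Model Shifts

### 3.1 Main Results

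**Theorem 3 (Exact worst-case risk).** *Under Assumption 1, for every nondecreasing convex $\Phi:[0,\infty)\to[0,\infty)$,*

$$\sup\ \mathbb E\,\Phi(\mathcal L)=\max_{0\le k\le r}\mathbb E\,\Phi(\Lambda_k).$$

*The supremum is over all source designs with $n_1$ rows, and it is unchanged if restricted to Gaussian sources. In particular,*

$$\sup R=R^\star:=\max_{0\le k\le r}R_k.$$

The maximizer is easy to find, because $R_k+\sigma^2=(n-1)(\sigma^2+\omega_1+\dots+\omega_k)/(\nu+k)$. The worst source constrains the leading eigenvectors of $\Omega$. It adds the $k$-th one as long as $k\le r$ and $\omega_k$ exceeds $(\sigma^2+\omega_1+\dots+\omega_{k-1})/(\nu+k-1)$.

**Corollary 4 (When pooling is always safe).** *Under Assumption 1, for any $n_1\ge1$, the following are equivalent.*

1. *No source design gives negative transfer.*
2. *For every source design, $\mathbb E[\Delta\Delta^\top]\preceq(\sigma^2/\nu)I$. That is, HPS is at least as good as OLS under every quadratic loss.*
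3. $\omega_1\le\sigma^2/(n-p-1)$.

Both statements follow from a comparison that holds for each source separately.

**Theorem 5 (Comparison with exact constraints).** *Suppose Assumption 1 holds. Fix $A\succeq0$ and choose a basis in which $A=\operatorname{diag}(a_1,\dots,a_p)$. There is a probability distribution $(q_S)$ on subsets of $\{i:a_i>0\}$, depending only on $A$ and $n$, such that for all $\sigma$, $\Omega$ and all $\Phi$ as in Theorem 3,*

$$\mathbb E\mathcal M\preceq\sum_Sq_S\,\mathbb E\mathcal M_S,\qquad \mathbb E\,\Phi(\mathcal L)\le\sum_Sq_S\,\mathbb E\,\Phi(\mathcal L_S).$$

Here is the idea of the proof. We can write $(G,J)=\sum_S\pi_S\,(G_S,J_S)$ with determinantal weights $\pi_S$. Convexity alone then bounds $R$ by $\mathbb E\max_S\mathcal L_S$, whereas we need $\max_S\mathbb E\mathcal L_S$. The obstacle is that the weights depend on the target design.

The risk $\mathcal L_S$ can be large for two reasons: $W_{TS}$ may be large, or $W_{TT}$ may be small. We show that weighting by $\pi_S$ works against both. Given the columns of $Z$ in $T$, it turns the remaining columns into a mixture of centered Gaussians with smaller covariance. Once those columns are integrated out, the weight is increasing in $W_{TT}$. Appendix B gives the details.

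### 3.2 Illustrative Examples

**A fixed model shift.** Here $\Omega=\delta\delta^\top$ has rank at most one, and (3) gives

$$R^\star=R_0+\frac{n-1}{n-p}\Big(\|\delta\|^2-\frac{\sigma^2}{\nu}\Big)_+ . \tag{4}$$

Without covariate shift, pooling is asymptotically safe for $\|\delta\|^2\le\sigma^2p/(n-p)$ (Yang et al., 2025, Section 4). Covariate shift shrinks this range by a factor of $p$. For example, take $p=100$, $n=300$, $\sigma^2=1/4$ and $\|\delta\|^2=0.08$, which lies in their positive regime. Then $R_0\approx0.126$, while $R^\star\approx0.243$.

Setting $\sigma=0$ in (4) gives the largest possible amplification of a model shift:

$$\sup_{A\succeq0}\ \mathbb E\|(A+W)^{-1}A\delta\|^2=\frac{n-1}{n-p}\,\|\delta\|^2. \tag{5}$$

**Random effects.** In the random-effects model of Yang et al., $\Omega=2\mu^2\Sigma/p$. Their positive regime is $2\mu^2\operatorname{tr}\Sigma/p\le\sigma^2p/(n-p)$. By Corollary 4, the regime that is safe under every covariate shift is

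$$2\mu^2\lambda_{\max}(\Sigma)\le\frac{\sigma^2p}{n-p-1}.$$

For an isotropic target, their entire positive regime is therefore safe for every source design and at every sample size.

**Arbitrary source labels.** Fix any source data set, with no model for its labels, and let $\tilde\beta$ be any least squares fit to it. Up to a constant, the source loss is $\|X^{(1)}(\beta-\tilde\beta)\|^2$. The bias of HPS is then the one in (1) with $\beta^{(1)}=\tilde\beta$, and its noise covariance is $\sigma^2GWG\preceq\sigma^2G$. Hence (4) yields

$$\mathbb E L(\hat\beta)\le R_0+\frac{n-1}{n-p}\Big(L(\tilde\beta)-\frac{\sigma^2}{\nu}\Big)_+ .$$

**Independence is needed.** Let $\Omega=\omega I$ and $A=tuu^\top$, where $u$ is a top unit eigenvector of $W$. As $t\to\infty$,

$$\mathcal L\to\sigma^2\operatorname{tr}W^{-1}+\omega-\sigma^2/\lambda_{\max}(W).$$

A source chosen after seeing the target covariates can thus do harm once $\omega$ exceeds roughly $\sigma^2/(\sqrt n+\sqrt p)^2$. In particular, Corollary 4 does not hold conditionally on $W$.

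### 3.3 Phase Transitions above the Threshold

The other two regimes of Yang et al. fail under covariate shift, even with their normalization $\det\Sigma^{(1)}=\det\Sigma$.

**Proposition 6 (Many phase transitions).** *Under Assumption 1, let $\Omega=\omega I$ with $\omega>\sigma^2/\nu>0$. Put*

$$\kappa=2+\Big\lfloor\frac{n-1}{n-p}\Big(1+\frac{2n\omega}{\sigma^2}\Big)^2\Big\rfloor,\qquad \ell=\lfloor\log_\kappa p\rfloor,$$

*and suppose $\ell\ge1$. There are an integer $N$ and a covariance $\Sigma^{(1)}$ with $\det\Sigma^{(1)}=\det\Sigma$ such that transfer from the corresponding Gaussian source is negative for $n_1=N,N^3,\dots,N^{2\ell+1}$ and positive for $n_1=N^2,N^4,\dots,N^{2\ell}$.*

If $n/p\to c>1$ and $p\omega/\sigma^2$ stays bounded, then $\kappa$ is bounded. The number of transitions is then at least of order $\log p$. The covariance in this construction is very ill-conditioned.

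## 4 Extensions

### 4.1 Non-Gaussian Targets

For discrete covariates, $W$ may be singular with positive probability. We therefore state the result with high probability (w.h.p.), meaning with probability tending to one as $p\to\infty$.

**Theorem 7 (Universality of the worst case).** *Fix $\tau,\epsilon\in(0,1)$ and $\varphi>4$. In Assumption 1, let the entries of $Z$ instead be i.i.d. with mean zero, variance one and $\varphi$-th absolute moment at most $1/\tau$. Suppose $1+\tau\le n/p\le1/\tau$. The quantities $n_1,\sigma,\Sigma,\Omega$ may depend arbitrarily on $p$.*

1. *For every sequence of source designs, $\mathcal L\le(1+\epsilon)R^\star$ w.h.p.*
2. *For some sequence of source designs, $\mathcal L\ge(1-\epsilon)R^\star$ w.h.p. If $1+\tau\le n_1/p\le1/\tau$, these can be Gaussian sources for which the eigenvalues of $\Sigma^{-1}\Sigma^{(1)}$ lie in $[c,1/c]$, where $c=c(\epsilon,\tau)>0$.*

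The worst case is thus approached by covariate shifts whose condition numbers do not grow with the dimension. The proof is in Appendix C.

### 4.2 Multiple Sources

Several sources with a common regression vector can be stacked into one design, so all the results above apply to them. The common vector is essential.

**Proposition 8.** *Let $p\ge2$, and pool the target with two sources having fixed whitened shifts $\delta\ne\delta'$. The supremum of $R$ over the two source designs is infinite.*

This holds however small the shifts are, and so even when each source alone is safe for every design.

## 5 Comparison to Soft Transfer

Yang et al. (2025, Sections 4.3 and 6) show that HPS is minimax optimal up to unspecified constants if the source is downsized when the model shift is large. They also observe that soft parameter sharing (SPS) behaves like downsizing. We now find the exact worst-case gap between the two methods.

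Suppose the noise is Gaussian and $\delta\sim N(0,\omega I)$, with $\Sigma$ and $\sigma,\omega>0$ known. Let

$$R^{\rm opt}=\inf_{\hat\beta}\ \sup_{\beta^{(2)}\in\mathbb R^p}\mathbb E L(\hat\beta).$$

As recalled in Appendix D, this risk is attained by the SPS estimator, which minimizes

$$\|X^{(1)}(\beta+z)-Y^{(1)}\|^2+\|X^{(2)}\beta-Y^{(2)}\|^2+(\sigma^2/\omega)\|\Sigma^{1/2}z\|^2$$

over $(\beta,z)$. A *downsizing rule* applies HPS using a subset of the source rows. The subset may depend on $X^{(1)}$ and on the known parameters. Define

$$C_{n,p}=\frac{p/\nu}{\mathbb E\operatorname{tr}(W+\nu I)^{-1}}.$$

**Theorem 9 (The sharp cost of downsizing).** *In this setting, under Assumption 1:*

1. *The rule that keeps the whole source if $\omega\le\sigma^2/\nu$, and discards it otherwise, has risk at most $C_{n,p}R^{\rm opt}$ for every source design and every $\omega$.*
2. *If $n_1\ge p$, no downsizing rule has this property with a smaller constant.*
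3. *The constant satisfies*

$$0\le C_{n,p}-\Big(1+\sqrt{\frac{n-1}{n-p-1}}\Big)\le\frac{2}{n-p-1}.$$

The optimal rule does not need to inspect the source. Its worst-case loss is a factor of about two when $n\gg p$, and this factor diverges in high dimensions as $n/p\downarrow1$.

## 6 Conclusion

Every source design is dominated in risk by a mixture of exact linear constraints. This determines the largest possible negative transfer, the model shifts for which pooling is always safe, and the cost of downsizing in place of soft transfer.

The finite-sample identities require Gaussian target covariates and $n\ge p+2$, and the thresholds are stated in terms of the population quantity $\Omega$. We leave open the exact worst case under a prescribed bound on the condition number, and the analogous question for ridge-penalized HPS with $n<p$.

## Appendix A. Basic Tools

### A.1 Wishart Facts and Correlation Inequalities

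Let $V$ be a standard Wishart matrix of dimension $d\le n-2$ with $n$ degrees of freedom.

**(F1)** For a fixed unit vector $u$, the variable $s=1/(u^\top V^{-1}u)$ is $\chi^2_{n-d+1}$ and is independent of $V-suu^\top$ (Muirhead, 1982, Theorem 3.2.10). In particular, $\mathbb EV^{-1}=I/(n-d-1)$.

**(F2)** Let $\lambda$ be the vector of ordered eigenvalues of $V$. If $f\ge0$ is coordinatewise nondecreasing and $h\ge0$ is coordinatewise nonincreasing, then $\mathbb E[f(\lambda)h(\lambda)]\le\mathbb Ef(\lambda)\,\mathbb Eh(\lambda)$. This is the association theorem of Dykstra and Hewett (1978), extended to unbounded functions by truncation.

**(F3)** If $g$ is a standard Gaussian vector, $Q\succeq0$, and $f\ge0$ is convex, then

$$\mathbb E[e^{-g^\top Qg/2}f(g)]\le\mathbb E[e^{-g^\top Qg/2}]\ \mathbb Ef(g).$$

Indeed, the tilted law is $N(0,(I+Q)^{-1})$. Adding an independent centered Gaussian vector recovers $N(0,I)$, so Jensen's inequality applies. This is an elementary case of Hargé (2004).

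### A.2 Proof of Lemma 2

Write $Z=(Z_S,Z_T)$ and $V=W_{TT}$. Given $Z_T$, the columns of $\Gamma=V^{-1}Z_T^\top Z_S$ are independent $N(0,V^{-1})$ vectors. We have

$$\mathcal L_S=\sigma^2\operatorname{tr}V^{-1}+\operatorname{tr}\Omega_{SS}+\|\Gamma\Omega_{SS}^{1/2}\|_F^2, \tag{6}$$

and diagonalizing $\Omega_{SS}$ gives the stated law. For a fixed vector $v$,

$$v^\top\mathcal M_Sv=\sigma^2v_T^\top V^{-1}v_T+\|\Omega_{SS}^{1/2}(v_S-\Gamma^\top v_T)\|^2. \tag{7}$$

Therefore

$$\mathbb E[v^\top\mathcal M_Sv\mid Z_T]=v_S^\top\Omega_{SS}v_S+(\sigma^2+\operatorname{tr}\Omega_{SS})\,v_T^\top V^{-1}v_T. \tag{8}$$

Now (F1) gives (2). ∎

### A.3 Exact Constraints as Limits

**Lemma 10.** *Put $K=A(I+A)^{-1}$. For each $W\succ0$, the risk $\mathcal L$ extends continuously to all $0\preceq K\preceq I$, and it equals $\mathcal L_S$ at $K=P_S$. Under Assumption 1, its expectation over $W$ is also continuous on this compact set.*

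*Proof.* Let $U=K+(I-K)W$, so that $G=U^{-1}(I-K)$ and $J=U^{-1}K$. We check that $U$ is invertible on the whole set. If $v^\top U=0$, multiplying on the right by $(I-K)v$ gives

$$v^\top K(I-K)v+v^\top(I-K)W(I-K)v=0.$$

Both terms are nonnegative, so $(I-K)v=0$. Then $v^\top U=v^\top$, and hence $v=0$. Block inversion at $K=P_S$ gives $G_S$ and $J_S$.

Since $0\preceq G\preceq W^{-1}$ and $J=W^{-1/2}(I-W^{1/2}GW^{1/2})W^{1/2}$, we have

$$\mathcal L\le(\sigma^2+\operatorname{tr}\Omega\operatorname{tr}W)\operatorname{tr}W^{-1}.$$

By (F1), $\operatorname{tr}W^{-1}$ has a finite moment of order $5/4$. The bound is therefore integrable by Hölder's inequality, and dominated convergence applies. ∎

## Appendix B. Proofs for Gaussian Targets

### B.1 Proof of Theorem 5

The law of $Z$ is rotation invariant, so we may work in an eigenbasis of $A$. Empty determinants and products equal one.

*Step 1: The determinantal mixture.* For every square matrix $W$, symmetric or not,

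$$\det(A+W)=\sum_S\Big(\prod_{i\in S}a_i\Big)\det W_{TT}.$$

Hence the weights

$$\pi_S=\frac{\big(\prod_{i\in S}a_i\big)\det W_{TT}}{\det(A+W)}$$

form a probability distribution on subsets of $\{i:a_i>0\}$. Differentiating the expansion in the entries of $W$ gives $G=\sum_S\pi_SG_S$, and so $J=\sum_S\pi_SJ_S$. Both $v^\top\mathcal Mv$ and $\Phi(\mathcal L)$ are convex in $(G,J)$. Thus

$$\mathcal M\preceq\sum_S\pi_S\mathcal M_S,\qquad \Phi(\mathcal L)\le\sum_S\pi_S\Phi(\mathcal L_S).$$

Set $q_S=\mathbb E\pi_S$. It remains to prove, for each $S$ with $A_{SS}\succ0$, that

$$\mathbb E[\pi_S\mathcal M_S]\preceq q_S\,\mathbb E\mathcal M_S,\qquad \mathbb E[\pi_S\Phi(\mathcal L_S)]\le q_S\,\mathbb E\Phi(\mathcal L_S). \tag{9}$$

If $T$ is empty, then $\mathcal M_S=\Omega$ is constant and (9) is trivial. Assume from now on that $d=|T|\ge1$.

*Step 2: Factoring the weight.* Let $V=W_{TT}$, and let $\eta_1,\dots,\eta_d$ be the ordered eigenvalues of $A_{TT}^{1/2}V^{-1}A_{TT}^{1/2}$. Put

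$$D=I_n-Z_T(A_{TT}+V)^{-1}Z_T^\top.$$

The nonzero eigenvalues of $I_n-D$ are those of $(A_{TT}+V)^{-1}V$, namely $1/(1+\eta_j)$. So $D\succeq0$ has eigenvalues $\eta_j/(1+\eta_j)$, together with $n-d$ ones. The Schur complement formula gives

$$\pi_S=\prod_{j=1}^d\frac1{1+\eta_j}\cdot\frac{\det A_{SS}}{\det(A_{SS}+Z_S^\top DZ_S)}. \tag{10}$$

*Step 3: Integrating out the constrained columns.* Let $\xi_1,\xi_2$ be independent $N(0,A_{SS}^{-1})$ vectors. The last factor in (10) equals

$$\mathbb E_\xi\exp\Big(-\frac12\sum_{l=1}^2\xi_l^\top Z_S^\top DZ_S\,\xi_l\Big).$$

Given $Z_T,\xi_1,\xi_2$, the sum is a positive semidefinite quadratic form in the standard Gaussian matrix $Z_S$. Apply (F3) and average over $\xi$. For every $f(Z_S,Z_T)\ge0$ that is convex in $Z_S$, we obtain

$$\mathbb E[\pi_Sf\mid Z_T]\le\psi\cdot\mathbb E[f\mid Z_T],\qquad \psi:=\mathbb E[\pi_S\mid Z_T]. \tag{11}$$

By (6) and (7), this applies to $f=\Phi(\mathcal L_S)$ and to $f=v^\top\mathcal M_Sv$.

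*Step 4: The averaged weight is monotone.* The law of $Z_S$ is invariant under left rotations. When computing $\psi$, we may therefore replace $D$ in (10) by the diagonal matrix of its eigenvalues. Both factors in (10) are then nonincreasing in each $\eta_j$.

Increasing $V$ in the Loewner order decreases $A_{TT}^{1/2}V^{-1}A_{TT}^{1/2}$, and hence every $\eta_j$. So $\psi=\psi(V)$ depends only on $V$ and is nondecreasing in the Loewner order. Its mean is $q_S$.

*Step 5: Integrating out the free columns.* Fix a unit vector $u$ and write $V=V_0+suu^\top$ as in (F1). Given $V_0$, the function $\psi(V)$ is nondecreasing in $s$, while $u^\top V^{-1}u=1/s$ is decreasing. Chebyshev's association inequality and the independence of $s$ and $V_0$ give

$$\mathbb E[\psi(V)\,u^\top V^{-1}u]\le q_S\,\mathbb E[u^\top V^{-1}u].$$

Together with (8) and (11), this proves the first part of (9).

For the second part, write $V=O\operatorname{diag}(\lambda)O^\top$ in law, where $O$ is Haar orthogonal and independent of the ordered eigenvalues $\lambda$. Let $w_i$ be the eigenvalues of $\Omega_{SS}$, and let $g_{ij}$ be independent standard Gaussians. By (6),

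$$\mathbb E[\Phi(\mathcal L_S)\mid Z_T]=h(\lambda):=\mathbb E_g\,\Phi\Big(\sum_iw_i+\sum_{j=1}^d\frac{\sigma^2+\sum_iw_ig_{ij}^2}{\lambda_j}\Big).$$

This function is coordinatewise nonincreasing. By Step 4, $\bar\psi(\lambda)=\mathbb E_O\psi(O\operatorname{diag}(\lambda)O^\top)$ is coordinatewise nondecreasing. Hence (11) and (F2) give

$$\mathbb E[\pi_S\Phi(\mathcal L_S)]\le\mathbb E[\bar\psi(\lambda)h(\lambda)]\le q_S\,\mathbb E\Phi(\mathcal L_S).\qquad∎$$

### B.2 Proof of Theorem 3

Condition on $X^{(1)}$. Since $\operatorname{rank}A\le r$, every set in Theorem 5 has size $k\le r$. By eigenvalue interlacing, the $i$-th largest eigenvalue of $\Omega_{SS}$ is at most $\omega_i$. Lemma 2 then gives $\mathbb E\Phi(\mathcal L_S)\le\mathbb E\Phi(\Lambda_k)$, which proves the upper bound.

For the lower bound, fix $k\le r$. Choose the basis so that $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_p)$, and let $S=\{1,\dots,k\}$. Take a Gaussian source with whitened covariance $D_t^2$, where $D_t=tP_S+t^{-1}(I-P_S)$. Then $A=D_tW_1D_t$, where $W_1$ is the Gram matrix of $n_1$ standard Gaussian rows. Almost surely $(W_1)_{SS}\succ0$, because $k\le n_1$.

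As $t\to\infty$, the top $k$ eigenvalues of $A$ diverge by interlacing, so $\liminf\operatorname{tr}K\ge k$. Also $0\preceq K_{TT}\preceq A_{TT}\to0$. Since $0\preceq K\preceq I$, these facts force $K\to P_S$. Lemma 10, Fatou's lemma and Lemma 2 now give $\liminf\mathbb E\Phi(\mathcal L)\ge\mathbb E\Phi(\Lambda_k)$. ∎

### B.3 Proof of Corollary 4

Under statement 3, both diagonal blocks of (2) are at most $\sigma^2/\nu$ times the identity. Theorem 5 then gives statement 2. Taking traces gives statement 1. Finally, statement 1 and Theorem 3 imply $R_1\le R_0$, which is statement 3 by (3). ∎

### B.4 Proof of Proposition 6

We first give a criterion for positive transfer. Let $A\succ0$ be diagonal and deterministic, and set $h_i=\mathbb E\|Je_i\|^2$. The identity $W^{-1}-G=J(A^{-1}+W^{-1})J^\top$ implies

$$R_0-R\ge\sum_i\Big(\frac{\sigma^2}{a_i}-\omega\Big)h_i. \tag{12}$$

By (5), $h_i\le(n-1)/(n-p)$. Also $J_{ii}=a_iG_{ii}\ge a_i/(a_i+W_{ii})$, so Jensen's inequality gives $h_i\ge(1+n/a_i)^{-2}$.

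Let $a=\sigma^2/(2\omega)$. Put $k_j=\kappa^j$ for $0\le j<\ell$, and $k_\ell=p$. For $1\le j\le\ell$, apply (12) to

$$A=\operatorname{diag}\big(tI_{k_{j-1}},\ aI_{k_j-k_{j-1}},\ t^{-1}I_{p-k_j}\big),$$

and let $t\to\infty$. Call the limit of $K$ the matrix $K_j$. By Lemma 10, the expected risk at $K_j$ satisfies

$$R_0-R\ge\omega k_{j-1}\Big[(\kappa-1)\Big(1+\frac{2n\omega}{\sigma^2}\Big)^{-2}-\frac{n-1}{n-p}\Big]>0.$$

In contrast, at a projection of rank $k_j\ge1$ the expected risk is $R_{k_j}>R_0$, by (3).

Now take a diagonal whitened source covariance $\Theta$ with $\Theta_{ii}=aN^{-2j}$ for $k_{j-1}<i\le k_j$ and $1\le j\le\ell$. Choose $\Theta_{11}$ so that $\det\Theta=1$. Keep $n,p$ fixed and let $N\to\infty$, so that $\Theta_{11}\to\infty$. For $n_1=N^m$ with $m\ge1$, the law of large numbers gives

$$(1-o_{\mathbb P}(1))\,n_1\Theta\preceq A\preceq(1+o_{\mathbb P}(1))\,n_1\Theta.$$

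The map $A\mapsto K$ is operator monotone. Hence $K$ converges in probability to $K_j$ if $m=2j$, and to the projection onto the first $k_j$ coordinates if $m=2j+1$. By Lemma 10 and bounded convergence, all $2\ell+1$ strict inequalities hold for large $N$. ∎

### B.5 Proof of Proposition 8

Let $u=(\delta'-\delta)/\|\delta'-\delta\|$, and let $v\perp u$ be a unit vector. Give the two sources one nonzero row each, with whitened covariates $tu$ and $t(u+\epsilon v)$.

Fix a realization of the target design and the noise. The pooled objective stays bounded as $t\to\infty$ at any vector that fits both source rows without noise. Its minimizer therefore satisfies

$$u^\top(\Delta-\delta)\to0,\qquad (u+\epsilon v)^\top(\Delta-\delta')\to0.$$

It follows that $v^\top\Delta\to v^\top\delta'+\|\delta'-\delta\|/\epsilon$. Apply Fatou's lemma and then let $\epsilon\downarrow0$. ∎

## Appendix C. Proofs for Non-Gaussian Targets

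Constants in this appendix may depend on $\tau$ and $\varphi$, but never on $A$. There is $c_0=c_0(\tau)>0$ such that the event

$$\Xi=\{c_0I\preceq W/n\preceq c_0^{-1}I\}$$

holds w.h.p. (Bai and Yin, 1993; see Yang et al., 2025, Appendix A.2, for the present moment assumption).

### C.1 A Deterministic Equivalent That Is Uniform in the Source

Fix $A\succeq0$, and let $\tilde A=A/n$ have eigenvalues $\tilde a_i$. For $t\ge0$, let $b_t$ be the positive solution of

$$b+\frac1n\sum_{i=1}^p\frac{b}{\tilde a_i+t+b}=1. \tag{13}$$

The left side has derivative at least one in $b$, and $b_t\in[1-p/n,1]$. Set $\bar J=\tilde A(\tilde A+b_0I)^{-1}$.

The next lemma is the familiar risk formula for generalized ridge regression (compare Wu and Xu, 2020; Hastie et al., 2022). We include a leave-one-out proof because we need uniformity over singular and arbitrarily large $A$.

**Lemma 11.** *As $p\to\infty$, uniformly over $A\succeq0$ and unit vectors $v$,*

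$$\mathbb E\,\mathbf 1_\Xi\left(\Big|\operatorname{tr}G-\frac{\operatorname{tr}(I-\bar J)}{n-\operatorname{tr}(I-\bar J)}\Big|+\Big|\|Jv\|^2-\frac{n\|\bar Jv\|^2}{n-\operatorname{tr}[(I-\bar J)^2]}\Big|\right)\to0.$$

*Proof.* Write $Q=W/n=\sum_\mu x_\mu x_\mu^\top$, where the $x_\mu$ are the rows of $Z/\sqrt n$. Define

$$G_t=(\tilde A+Q+tI)^{-1},\qquad m(t)=n^{-1}\operatorname{tr}G_t,\qquad w_t=G_t\tilde Av,$$

$$F(t)=v^\top(\tilde A-\tilde AG_t\tilde A)v=\min_w\big\{(w-v)^\top\tilde A(w-v)+w^\top(Q+tI)w\big\}.$$

The minimum is attained at $w_t$, and $F'(t)=\|w_t\|^2$. On $\Xi$, the quantities of interest are $m(0)=\operatorname{tr}G$ and $F'(0)=\|Jv\|^2$.

Fix $t\in(0,1]$. A superscript $(\mu)$ means that $x_\mu$ is removed from $Q$. For deterministic $u$ and symmetric $B$, the fourth moment bound gives

$$\mathbb E(u^\top x_\mu)^4\le C\|u\|^4/n^2,\qquad \mathbb E|x_\mu^\top Bx_\mu-n^{-1}\operatorname{tr}B|^2\le C\|B\|^2/n. \tag{14}$$

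*Step 1: Concentration.* Testing the minimum at $w=v$ shows that $t\|w_t^{(\mu)}\|^2\le v^\top(Q+tI)v$. Hence $\mathbb E\|w_t^{(\mu)}\|^4\le C_t$. The variational formula and the Sherman–Morrison identity give

$$0\le F-F^{(\mu)}\le(x_\mu^\top w_t^{(\mu)})^2,\qquad 0\le m^{(\mu)}-m\le\frac1{nt}.$$

By the Efron–Stein inequality and (14), $\operatorname{Var}F(t)+\operatorname{Var}m(t)\le C_t/n$.

*Step 2: Expectations.* Put $\hat b=1/(1+\mathbb Em(t))$ and $\theta=1/(1+x_1^\top G_t^{(1)}x_1)$. Step 1 and (14) imply $\mathbb E|\theta-\hat b|^2\le C_t/n$.

Let $H\in\{I,\tilde A\}$ and $y=G_tHv$. In both cases $\mathbb E\|y^{(1)}\|^4\le C_t$, and

$$x_1^\top y=\theta\,x_1^\top y^{(1)},\qquad y^{(1)}-y=\theta\,G_t^{(1)}x_1x_1^\top y^{(1)}.$$

For deterministic $u$ with $\|u\|\le1/t$, Cauchy–Schwarz and (14) yield

$$\mathbb E[u^\top Qy]=n\,\mathbb E[\theta\,(u^\top x_1)(x_1^\top y^{(1)})]=\hat b\,\mathbb E[u^\top y^{(1)}]+O_t(n^{-1/2})=\hat b\,\mathbb E[u^\top y]+O_t(n^{-1/2}).$$

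Let $\hat G=(\tilde A+(t+\hat b)I)^{-1}$, so that $\hat G-G_t=\hat G(Q-\hat bI)G_t$. Taking $u=\hat GHv$ gives

$$\mathbb E[v^\top H(\hat G-G_t)Hv]=O_t(n^{-1/2}).$$

Take $H=I$ and average $v$ over an orthonormal basis. This shows that $\hat b$ solves (13) up to $O_t(n^{-1/2})$, so $|\hat b-b_t|\le C_tn^{-1/2}$.

Taking $H=\tilde A$ gives $\mathbb EF(t)=f(t+\hat b)+O_t(n^{-1/2})$, where

$$f(s)=s\,v^\top\tilde A(\tilde A+sI)^{-1}v,\qquad f'(s)=\|\tilde A(\tilde A+sI)^{-1}v\|^2\le1.$$

Writing $s_t=t+b_t$, we conclude that

$$\mathbb E|m(t)-(b_t^{-1}-1)|+\mathbb E|F(t)-f(s_t)|\le C_tn^{-1/2}. \tag{15}$$

*Step 3: Removing the regularization.* Differentiating (13) gives

$$s_t'=\Big(1-\frac1n\sum_i\frac{b_t^2}{(\tilde a_i+s_t)^2}\Big)^{-1}\in\Big[1,\frac n{n-p}\Big].$$

Since $s_t\ge b_t\ge1-p/n$, the first two derivatives of $b_t^{-1}$ and $f(s_t)$ are bounded on $[0,1]$, uniformly in $A$.

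On $\Xi$ we have $\|G_t\|\le C$ and $\|w_t\|=\|v-G_t(Q+tI)v\|\le C$. Thus $|m'|\le C$ and $|F''|=2w_t^\top G_tw_t\le C$ on $[0,1]$.

For $t\le1/2$, approximate $m(0)$ by $m(t)$ and $F'(0)$ by $(F(2t)-F(t))/t$. Using (15),

$$\mathbb E\,\mathbf 1_\Xi\big(|m(0)-(b_0^{-1}-1)|+|F'(0)-s_0'f'(b_0)|\big)\le Ct+C_tn^{-1/2}.$$

Let $p\to\infty$ and then $t\downarrow0$. To finish, substitute

$$b_0=1-\frac{\operatorname{tr}(I-\bar J)}n,\qquad s_0'=\frac n{n-\operatorname{tr}[(I-\bar J)^2]},\qquad f'(b_0)=\|\bar Jv\|^2.\qquad∎$$

### C.2 Proof of Theorem 7

Condition on $A$, and define

$$\bar{\mathcal L}(\bar J)=\frac{\sigma^2\operatorname{tr}(I-\bar J)}{n-\operatorname{tr}(I-\bar J)}+\frac{n\operatorname{tr}(\Omega\bar J^2)}{n-\operatorname{tr}[(I-\bar J)^2]}.$$

Both $J$ and $\bar J$ vanish on $\ker A$. We may therefore replace $\Omega$ by its compression to the range of $A$, whose trace is at most $\sum_{i\le r}\omega_i$. Also

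$$\sigma^2+\sum_{i\le r}\omega_i\le R_0/\tau+R_r\le CR^\star.$$

Applying Lemma 11 to the eigenvectors of the compression gives, uniformly in $A$,

$$\mathbb E\,\mathbf 1_\Xi\,|\mathcal L-\bar{\mathcal L}(\bar J)|\le o(1)\,R^\star. \tag{16}$$

*Upper bound.* Since $0\preceq\bar J\preceq I$,

$$\bar{\mathcal L}(\bar J)\le\frac{\sigma^2\operatorname{tr}(I-\bar J)+n\operatorname{tr}(\Omega\bar J)}{n-\operatorname{tr}(I-\bar J)}.$$

With the eigenvectors fixed, this is a ratio of affine functions of the at most $r$ nonzero eigenvalues of $\bar J$, and its denominator is positive. Its maximum over the unit cube is attained at a vertex, where $\bar J$ is a projection of some rank $k\le r$. The value there is at most

$$\frac{\sigma^2(p-k)+n\sum_{i\le k}\omega_i}{n-p+k}=(1+O(n^{-1}))R_k. \tag{17}$$

Part 1 follows from (16) and Markov's inequality.

*Lower bound.* Let $k$ attain $R^\star$, and let $P$ project onto $k$ leading eigenvectors of $\Omega$. Then $\bar{\mathcal L}(P)$ equals (17). For the deterministic source $A=tP$ we have $\bar J\to P$ as $t\to\infty$. Choosing $t$ large for each $p$ and using (16) proves the first claim of part 2.

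Now suppose $1+\tau\le n_1/p\le1/\tau$, so that $r=p$. Take a Gaussian source with whitened covariance $\Theta=c^{-1}P+c(I-P)$. For some $c_1=c_1(\tau)>0$, we have $c_1\Theta\preceq\tilde A\preceq c_1^{-1}\Theta$ w.h.p. Operator monotonicity of $x\mapsto x/(x+b_0)$ then gives $\|\bar J-P\|\le Cc$. Both denominators in $\bar{\mathcal L}$ are at least $n-p$, so

$$|\bar{\mathcal L}(\bar J)-\bar{\mathcal L}(P)|\le Cc\,(\sigma^2+\operatorname{tr}\Omega)\le C'cR^\star,$$

where $C'$ depends only on $\tau$. Choose $c$ small and apply (16). ∎

## Appendix D. Proofs for Soft Transfer

### D.1 The Optimal Risk

Given the designs, the labels follow a Gaussian linear model in $\beta^{(2)}$, in which the source errors have covariance $\sigma^2I+\omega X^{(1)}\Sigma^{-1}X^{(1)\top}$. Eliminating $z$ from the SPS objective gives generalized least squares for this model.

The risk of that estimator is constant in $\beta^{(2)}$. It is also the limit of the Bayes risks under the priors $N(0,s\Sigma^{-1})$ as $s\to\infty$. The estimator is therefore minimax, and

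$$R^{\rm opt}(\omega)=\sigma^2\,\mathbb E\operatorname{tr}(W+B_\omega)^{-1},\qquad B_\omega=A(I+\omega A/\sigma^2)^{-1}.$$

By the Gauss–Markov theorem, $\sigma^2\operatorname{tr}(W+B_\omega)^{-1}$ is the minimum risk among linear unbiased estimators. Each such risk is affine and nondecreasing in $\omega$. Hence $R^{\rm opt}$ is concave and nondecreasing on $[0,\infty)$.

### D.2 Proof of Theorem 9

Put $\omega_*=\sigma^2/\nu$, $H=(W+\nu I)^{-1}$, $\zeta=\operatorname{tr}H$ and $\rho=\mathbb E\zeta$. Then $R_0=C_{n,p}\,\sigma^2\rho$ and $C_{n,p}\ge1$.

*Part 1.* Since $B_{\omega_*}\preceq\nu I$, we have $R^{\rm opt}(\omega)\ge\sigma^2\rho=R_0/C_{n,p}$ for all $\omega\ge\omega_*$. This handles the case in which the source is discarded.

On $[0,\omega_*]$, the HPS risk $R(\omega)$ is affine, so $R-C_{n,p}R^{\rm opt}$ is convex. It is nonpositive at $0$, because $R(0)=R^{\rm opt}(0)$. It is nonpositive at $\omega_*$, because $R(\omega_*)\le R_0$ by Corollary 4. It is therefore nonpositive on the whole interval.

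*Part 2.* Take $\omega=\omega_*$. Fix a source design of rank $p$, multiply it by $t$, and let $t\to\infty$. Then $B_{\omega_*}\to\nu I$, and $R^{\rm opt}\to\sigma^2\rho$ by dominated convergence.

For each of the finitely many subsets of rows, the corresponding matrix $K$ converges to a projection, of rank $k$ say. By Lemma 10 and (3), the HPS risk for that subset converges to $R_k=R_0$. The risk ratio of every downsizing rule thus converges to $C_{n,p}$.

*Part 3.* Gaussian integration by parts gives

$$\mathbb E\operatorname{tr}(WH)=\mathbb E\big[n\zeta-\zeta\operatorname{tr}(WH)-\operatorname{tr}(WH^2)\big].$$

Substituting $WH=I-\nu H$ and using $\nu=n-p-1$, we obtain

$$\frac p\nu=2\rho+\rho^2+\operatorname{Var}\zeta+\mathbb E\operatorname{tr}H^2. \tag{18}$$

Let $\gamma=\sqrt{1+p/\nu}=\sqrt{(n-1)/\nu}$. Equation (18) implies $\rho\le\gamma-1$, and hence $C_{n,p}=(\gamma^2-1)/\rho\ge1+\gamma$.

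For the upper bound, note that $\mathbb E\operatorname{tr}H^2\le\rho/\nu$. The Gaussian Poincaré inequality and the bound $x/(x+\nu)^2\le1/(4\nu)$ give

$$\operatorname{Var}\zeta\le4\,\mathbb E\operatorname{tr}(WH^4)\le\rho/\nu^2.$$

Dividing (18) by $\rho$ yields $C_{n,p}\le2+\rho+2/\nu\le1+\gamma+2/\nu$. ∎
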